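\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_+}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fix}{\mathrm{Fix}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Fixed points of nowhere coexpanding networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every real square matrix, we determine how many nondegenerate fixed points a neural network with that weight matrix can have when its activations are increasing and nowhere coexpanding. The answer is either a power of three or infinity, and it is decided by the signs of the principal minors. It does not change if the activations are restricted to compositions of $\tanh$ and affine maps. We also prove a rule of signs for systems in several variables.
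\end{abstract}

\maketitle

\section*{Lead paragraph}

{\bfseries
Cook, Hammerlindl and Tucker \cite{CHT} proved that a nowhere coexpanding function without critical points has an interval of fixed points or at most three. Many activation functions are of this kind, and those authors left open what their theory implies for networks of high dimension. For fixed points, we give a complete answer. The classical uniqueness theorems of \cite{GN,SW} say that a network with weight matrix $W$ has a single fixed point when no principal minor of $-W$ is negative. We show that if the determinant is the only negative principal minor, then the bound of three holds in every dimension. For all remaining irreducible matrices there is no bound, even on the number of stable states. The matrices with the bound of three include open sets of fully connected networks of every width and depth; see Section~\ref{sec:examples}.
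}

\section{Statement of main results}

For a $C^1$ function $f$ on an interval, write $f[s,t] = (f(s)-f(t))/(s-t)$ and $f[t,t]=f'(t)$. When $f'>0$, the function is {\bf nowhere coexpanding} in the sense of \cite{CHT} if
\[ f'(s)f'(t) \leq f[s,t]^2 \quad \text{for all } s,t. \]
Equality holds for M\"obius maps. Let $\F$ be the set of nowhere coexpanding functions $f:\R\to\R$ with $f'>0$. By \cite{CHT}, this set is closed under composition, and a $C^3$ function with $f'>0$ belongs to it exactly when its Schwarzian derivative is non-positive. Thus $\F$ contains every {\bf tanh chain}, by which we mean a composition of one or more copies of $\tanh$ with increasing affine maps.

A {\bf network} with weight matrix $W\in\R^{n\times n}$ is a map $F:\R^n\to\R^n$ of the form
\[ F_i(x) = \sigma_i\big((Wx)_i\big), \qquad \sigma_1,\dots,\sigma_n \in \F. \]
Gains and biases are absorbed into the activations $\sigma_i$. A point $x$ of the fixed point set $\fix(F)$ is {\bf nondegenerate} if $\det(I-DF(x))\neq0$. Given time constants $\tau_i>0$, it is a {\bf sink} if the linearisation at $x$ of
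\[ \tau_i\dot x_i = -x_i+F_i(x), \qquad i=1,\dots,n, \]
has all its eigenvalues in the open left half-plane.

The graph of $W$ has an edge from $j$ to $i$, carrying the sign of $W_{ij}$, whenever $W_{ij}\neq0$. The matrix is {\bf irreducible} if this graph is strongly connected; we include all $1\times1$ matrices. Call an irreducible matrix $W$
\begin{itemize}
\item {\bf monostable} if no principal minor of $-W$ is negative,
\item {\bf bistable} if $\det(-W)$ is negative and no other principal minor of $-W$ is,
\item {\bf wild} if some principal minor of $-W$ of order less than $n$ is negative.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $W$ be irreducible.
\begin{enumerate}
\item If $W$ is monostable, every network with weight matrix $W$ has exactly one fixed point.
\item If $W$ is bistable, then for every network $F$ with weight matrix $W$, the set $\fix(F)$ is a $C^1$ embedded interval or has at most three points.
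\item If $W$ is wild, then for every $N$ there are tanh chains $\sigma_i$ and time constants $\tau_i$ for which the network has at least $N$ sinks.
\end{enumerate}
\end{theorem}

Part (1) is essentially the theorem of Sandberg and Willson \cite{SW}, and is included for completeness. Part (2) is \cite[Theorem~1]{CHT} when $n=1$. When the graph is a single cycle, it reduces to that case by composition, as is familiar for gene networks \cite{AON}. For general graphs, the closest precedents known to us concern other nonlinearities. Kojima and Saigal \cite{KS} bound by three the number of solutions of a linear complementarity problem whose principal minors are all negative. Nishi and Kawane \cite{NK} study which circuits with increasing convex elements have finitely many operating points.

For an arbitrary square matrix $W$, let $N(W)$ be the supremum of the number of nondegenerate fixed points over all networks with weight matrix $W$. Let $A(W)$ be the supremum of the number of sinks, where the time constants also vary. The {\bf components} of $W$ are its principal submatrices on the strongly connected components of its graph.

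\begin{theorem}\label{thm:powers}
If $W$ has a wild component, then $N(W)=A(W)=\infty$. Otherwise
\[ N(W)=3^k \quad\text{and}\quad A(W)=2^k, \]
where $k$ is the number of bistable components. Both suprema are unchanged if the activations are required to be tanh chains.
\end{theorem}

A cycle in a signed graph is {\bf positive} if the product of its signs is positive. Cycles are directed and simple, and loops count as cycles. Thomas's rule, proved in general by Soul\'e \cite{So}, says that several nondegenerate steady states require a positive cycle. Here is the corresponding rule for more than three.

\begin{corollary}\label{cor:cycles}
Let $\Gamma$ be a strongly connected signed graph. If every positive cycle of $\Gamma$ visits every vertex, then $N(W)\leq3$ for all $W$ with graph $\Gamma$. Otherwise $A(W)=\infty$ for some $W$ with graph $\Gamma$.
\end{corollary}

Sections \ref{sec:three} and \ref{sec:many} prove these results. Our last theorem allows several negative terms in the Jacobian determinant. On a compact box $\Omega\subset\R^n$, consider
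\begin{equation}\label{eq:general}
G(x)=b+Lx+\sum_{j=1}^m f_j(\ell_j(x))\,a_j.
\end{equation}
Here $b$ and the $a_j$ are vectors, $L$ is a matrix, the $\ell_j$ are linear functionals, and $f_j$ is a $C^1$ function with positive derivative on an open interval containing $\ell_j(\Omega)$. Each matrix $a_j\ell_j$ has rank at most one, so
\[ P(d) \coloneqq \det\Big(L+\sum_j d_j\,a_j\ell_j\Big)=\sum_{S\subset\{1,\dots,m\}}\alpha_S\,d^S, \qquad d^S\coloneqq\prod_{j\in S}d_j. \]
Call $f$ {\bf $k$-monotone} if the matrix $(f[t_p,t_q])$ is positive semidefinite for all points $t_1,\dots,t_k$ of its domain. This notion is due to L\"owner \cite{Lo34}; see \cite{KoS} for its relation to Schwarzian derivatives. A function with positive derivative is nowhere coexpanding exactly when its inverse is $2$-monotone. The logarithm and the powers $t^{1/h}$ with $h\geq1$ are $k$-monotone for every $k$. Composing them with M\"obius maps shows the same for the inverses of $\tanh$ and of the Hill functions $t^h/(K+t^h)$.

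\begin{theorem}\label{thm:signs}
Let $\nu$ be the number of negative coefficients of $P$. Suppose that each index $j$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $f_j$ is a M\"obius map;
\item[(b)] $d_j$ occurs in every negative term of $P$, and $f_j^{-1}$ is $(\nu+1)$-monotone;
\item[(c)] $d_j$ occurs in no negative term of $P$, and $f_j$ is $(\nu+1)$-monotone.
\end{enumerate}
Then every fibre of $G$ contains at most $\nu$ points with $\det DG<0$. If $-G$ points strictly into $\Omega$ along the boundary, then $\dot x=-G(x)$ has at most $2\nu+1$ nondegenerate equilibria, and at most $\nu+1$ of them are linearly stable. These bounds are attained for every $\nu$.
\end{theorem}

This is a rule of Descartes type in several variables. The case $\nu=0$ is the usual sign condition for injectivity; see \cite{MFR}. A different rule, for polynomial systems with $n+2$ monomials, is given in \cite{BD}. The proof is in Section \ref{sec:signs}.

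\section{Networks with at most three fixed points}\label{sec:three}

We attach a single multiplier to each fixed point of a bistable network, and show that two such multipliers never have product greater than one. The count then reduces to a question about one scalar function.

Put $M=-W$, and write $M_S$ for the principal submatrix on a subset $S$ of $[n]=\{1,\dots,n\}$, with $\det M_\emptyset=1$. Let $g_i=\sigma_i^{-1}$. It maps the open interval $J_i=\sigma_i(\R)$ onto $\R$ and satisfies
\begin{equation}\label{eq:dual}
g_i'>0 \quad\text{and}\quad g_i[s,t]^2\leq g_i'(s)\,g_i'(t).
\end{equation}
The fixed points of $F$ are the zeros in $J_1\times\dots\times J_n$ of
\[ G(x)=(g_1(x_1),\dots,g_n(x_n))+Mx. \]
At a fixed point, $I-DF=\diag(1/g_i')\,DG$. Hence corresponding principal minors of $I-DF$ and $DG$ have the same sign. Define
\begin{equation}\label{eq:Q}
Q(p)=\det(\diag p+M)=\sum_{S\subset[n]}\det(M_{[n]\setminus S})\,p^S,
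\end{equation}
and let $p(x,y)$ be the positive vector with entries $g_i[x_i,y_i]$. Since $G(x)-G(y)=(\diag p(x,y)+M)(x-y)$, we have
\begin{equation}\label{eq:secant}
Q(p(x,x))=\det DG(x), \qquad Q(p(x,y))=0 \ \text{ if } G(x)=G(y),\ x\neq y.
\end{equation}

The first lemma is adapted from \cite{SW}.

\begin{lemma}\label{lem:unique}
If no principal minor of $M$ is negative, then $G$ is a $C^1$ diffeomorphism onto $\R^n$.
\end{lemma}

\begin{proof}
By \eqref{eq:Q}, applied to $M$ and to its principal submatrices, all principal minors of $\diag p+M$ are positive when $p$ is a positive vector. By \eqref{eq:secant}, $G$ is an injective local diffeomorphism. It remains to show that $G$ is proper, since its image is then both open and closed.

Suppose $G(x^k)$ is bounded. Pass to a subsequence so that $|x_i^k|\to\infty$ for $i$ in some set $U$, while the other coordinates stay bounded. For $i\in U$, the number $g_i(x_i^k)$ tends to infinity with the sign of $x_i^k$. Therefore $(M_Ux_U^k)_i=-g_i(x_i^k)+O(1)$ has the opposite sign to $x_i^k$ for large $k$. This gives a positive vector $p$ with $(\diag p+M_U)x_U^k=0$, so $U$ must be empty. Now $x^k$ is bounded, hence so is each $g_i(x_i^k)$, and the sequence lies in a compact subset of the domain.
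\end{proof}

For the next two lemmas, $W$ is bistable. Then
\[ Q(p)=R(p)-\kappa, \qquad \kappa=-\det M>0, \]
where $R(p)=\sum_{S\neq\emptyset}r_S\,p^S$ has non-negative coefficients and $r_{[n]}=1$. Define the {\bf multiplier} at $x$ by
\[ \mu(x)=\frac{\kappa}{R(p(x,x))}. \]
The determinant of $DG(x)$ has the sign of $1-\mu(x)$. When $n=1$, the multiplier at a fixed point is $F'(x)$.

\begin{lemma}\label{lem:multiplier}
If $G(x)=G(y)$ and $x\neq y$, then $\mu(x)\mu(y)\leq1$. This holds for any $C^1$ functions $g_i$ on intervals that satisfy \eqref{eq:dual}.
\end{lemma}

\begin{proof}
By \eqref{eq:secant}, \eqref{eq:dual} and the Cauchy--Schwarz inequality,
\[ \kappa=R(p(x,y))\leq\sum_S r_S\sqrt{p(x,x)^S\,p(y,y)^S}\leq\sqrt{R(p(x,x))\,R(p(y,y))}. \qedhere \]
\end{proof}

Lemma \ref{lem:unique} applies to $M_{[n-1]}$. So for each $t\in J_n$ there is a unique point $x(t)$ with last coordinate $t$ at which $G_1=\dots=G_{n-1}=0$. The curve $x(t)$ is $C^1$ and does not depend on the choice of $g_n$. Put
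\[ \varphi(t)=(Mx(t))_n \quad\text{and}\quad h=g_n+\varphi. \]
Then $\fix(F)=\{x(t):h(t)=0\}$. Differentiating $G(x(t))=(0,\dots,0,h(t))$ and multiplying by the adjugate of $DG$ gives
\begin{equation}\label{eq:cramer}
\det DG(x(t))=h'(t)\,\det\big(DG(x(t))_{[n-1]}\big).
\end{equation}
The last factor is positive, so $h'(t)$ has the sign of $1-\mu(x(t))$.

Say that a function {\bf descends through} $\eta$ on $[a,b]$ if it is greater than $\eta$ at $a$ and less than $\eta$ at $b$.

\begin{lemma}\label{lem:descend}
Let $\tilde g$ be a $C^1$ function satisfying \eqref{eq:dual} on a subinterval of $J_n$. Then $\tilde h=\tilde g+\varphi$ cannot descend through the same value on two disjoint intervals.
\end{lemma}

\begin{proof}
Suppose it does. By Sard's theorem we may take the value $\eta$ to be regular. Each of the two intervals then contains a point $t$ with $\tilde h(t)=\eta$ and $\tilde h'(t)<0$. Replace $g_n$ by $\tilde g$. The two points $x(t)$ have the same image under the modified map $G$, and by \eqref{eq:cramer} both have multiplier greater than one. This contradicts Lemma \ref{lem:multiplier}.
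\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, parts (1) and (2)]
Part (1) follows from Lemma \ref{lem:unique}. For part (2), let $Z$ be the zero set of $h$. A \emph{gap} is an interval $(a,b)$ that is disjoint from $Z$ and has both endpoints in $Z$.

If $h$ were positive on two gaps, it would descend twice through a small positive value. If it were negative on two gaps, it would descend twice through a small negative value. By Lemma \ref{lem:descend} there are therefore at most two gaps. When $Z$ has empty interior, there is a gap between any two of its points, and so $Z$ has at most three points.

Suppose instead that $Z$ has an interior point $s$. We must show that there is no gap. Assume $(a,b)$ is one, and note that $s\notin[a,b]$. Work on a compact subinterval of $J_n$ whose interior contains $a$, $b$ and $s$. Put $z=g_n-g_n(s)$ and, for small $\eps\neq0$,
\[ \tilde g=g_n(s)+\frac{(1-\eps^2)z}{1-\eps z}. \]
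This is an increasing M\"obius function of $g_n$, so it satisfies \eqref{eq:dual}. Moreover,
\[ \tilde h=h+\eps z^2+O(\eps^2),\qquad \tilde h(s)=0,\qquad \tilde h'(s)=-\eps^2g_n'(s)<0. \]
Thus $\tilde h$ descends through zero on a small interval around $s$. Let $c$ be the midpoint of the gap. If $h(c)>0$, take $\eps<0$, so that $\tilde h$ also descends through zero on $[c,b]$. If $h(c)<0$, take $\eps>0$, so that it does so on $[a,c]$. Either case contradicts Lemma \ref{lem:descend}. Hence $Z$ is an interval, and $\fix(F)$ is its image under the embedding $t\mapsto x(t)$.
\end{proof}

\section{Networks with many sinks}\label{sec:many}

We first identify some limits of tanh chains. With them we build a network of two neurons with many fixed points, and then we find that network inside any wild one.

Let $\T$ be the set of increasing $C^1$ diffeomorphisms between open intervals that are $C^1$ limits of tanh chains on each compact subinterval. It is closed under composition and under $f(u)\mapsto-f(-u)$. It contains the increasing affine maps, because $\tanh(\eps u)/\eps\to u$.

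Write $\Phi_X^t$ for the flow of a smooth vector field $X$ on an open interval. We use the convergence of Euler's method in the following standard form. If $f_\eps=\id+\eps X+o(\eps)$ in $C^1$ on compact sets as $\eps\downarrow0$, then for $t>0$ the $k$-th iterate of $f_{t/k}$ converges to $\Phi_X^t$, in $C^1$ on compact subsets of its domain. For the use of such compositions in approximation by neural networks, see \cite{CD}. The fields in the next lemma are those of L\"owner's differential equation \cite{Lo23} in a half-plane.

\begin{lemma}\label{lem:flows}
Let $X$ be a smooth vector field on $(0,\infty)$ such that
\[ X'''(u)=-\int_0^\infty\frac{\rho(\xi)}{(u+\xi)^4}\,d\xi \]
for a measurable function $\rho\geq0$. Then $\Phi_X^t\in\T$ for all $t>0$.
\end{lemma}

\begin{proof}
The fields whose forward flows lie in $\T$ form a convex cone, by Euler's method applied to $\Phi_X^\eps\circ\Phi_Y^\eps$. This cone is closed under $C^2$ convergence on compact sets. Now
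\[ \frac{\tanh(c+\eps u)-\tanh c}{\eps\tanh'c}=u-\eps\tanh(c)\,u^2+O(\eps^2) \]
and
\[ \frac{\tanh(\sqrt\eps\,u)}{\sqrt\eps}=u-\frac{\eps}{3}u^3+O(\eps^2). \]
Hence the forward flows of $\pm u^2$ and $-u^3$ on $\R$ lie in $\T$. The first two, together with affine maps, give all increasing M\"obius maps on intervals free of poles. So the cone contains every polynomial field of degree at most two.

The M\"obius substitution $z=-1/(u+\xi)$ turns $\dot z=-z^3$ into $\dot u=1/(u+\xi)$. The cone therefore contains $1/(u+\xi)$, whose third derivative is $-6/(u+\xi)^4$. Approximate the integral by finite sums with non-negative weights, and add a quadratic to match the $2$-jet of $X$ at $u=1$. This gives fields in the cone converging to $X$ in $C^3$ on compact sets.
\end{proof}

For $-1<r<3$, the integral $\int_0^\infty\xi^r(u+\xi)^{-4}d\xi$ is a positive multiple of $u^{r-3}$. Hence the lemma applies to the three fields
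\begin{equation}\label{eq:fields}
u\log u,\qquad u^{3/2},\qquad -u^{5/2},
\end{equation}
with $\rho$ a positive multiple of $\xi$, $\xi^{3/2}$ and $\xi^{5/2}$ respectively. The change of sign between the last two is familiar from the L\"owner matrices of powers \cite{BS}. The first field has flow $u\mapsto u^{e^t}$, so $u^r\in\T$ for every $r>1$.

\begin{lemma}\label{lem:two}
Let $W=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ with $a>0$ and $bc\neq0$. For every $N$ there are $\sigma_1,\sigma_2\in\T$ such that the map $F_i(x)=\sigma_i((Wx)_i)$ has $N$ fixed points at which
\[ 1-d\sigma_2'>0 \quad\text{and}\quad \det(I-DF)>0. \]
\end{lemma}

\begin{proof}
Changing the sign of $x_2$ if necessary, assume $c>0$. Let $\theta$ be the sign of $b$. Take $r=5/2$ if $\theta=1$, and $r=3/2$ if $\theta=-1$, so that $-\theta u^r$ is one of the fields \eqref{eq:fields}.

The functions $(k+\xi)^{-1}$ and $(k+\xi)^{-2}$, for $k=1,\dots,N$, are linearly independent on $1\leq\xi\leq2$. Hence there is a continuous function $\psi$ such that
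\[ Y(u)=\int_1^2\frac{\psi(\xi)}{u+\xi}\,d\xi \]
satisfies $Y(k)=0$ and $Y'(k)=-1$ for these $k$. Put $X=-\theta u^r+\delta Y$. The density $\rho$ of $-\theta u^r$ is bounded below on $[1,2]$ by a positive constant, so we may fix $\delta>0$ small enough that Lemma \ref{lem:flows} applies to $X$.

For small $t>0$, put $\lambda=at/|b|$ and
\[ \sigma_1(u)=\Phi_X^t(u/a),\qquad \sigma_2(u)=\lambda\,(u/c)^r. \]
In the coordinates $x_1=u$ and $x_2=\lambda v$, the fixed point equations are
\[ \frac{\Phi_X^t(u+\theta tv)-u}{t}=0,\qquad v=\Big(u+\frac{d\lambda}{c}\,v\Big)^r. \]
They extend smoothly to $t=0$, where they read $X(u)+\theta v=0$ and $v=u^r$. Eliminating $v$ leaves $\delta Y(u)=0$. So the points $(u,v)=(k,k^r)$ are nondegenerate solutions, and they continue smoothly to small $t>0$. Along each continuation,
\[ a\sigma_1'=1+tX'(k)+O(t^2),\qquad c\sigma_2'=\lambda rk^{r-1}+O(t^2). \]
It follows that $1-d\sigma_2'=1+O(t)$ and
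\begin{align*}
\det(I-DF)&=(1-a\sigma_1')(1-d\sigma_2')-bc\,\sigma_1'\sigma_2'\\
&=-t\big(X'(k)+\theta rk^{r-1}\big)+O(t^2)=\delta t+O(t^2).
\end{align*}
Both are positive for small $t$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $W$ be wild. After a renumbering of the coordinates, there is for every $N$ a network with weight matrix $W$, whose activations are tanh chains, having $N$ fixed points at which all leading principal minors of $I-DF$ are positive.
\end{lemma}

\begin{proof}
Let $T$ be a minimal proper subset of $[n]$ with $\det M_T<0$. Renumber so that $n\in T$, $n-1\notin T$, and $T'=T\setminus\{n\}$ is an initial segment. Put $K=[n-2]$ and $E=\{n-1,n\}$. For a positive vector $p$ indexed by $K$, let $H=M+\diag(p,0,0)$.

We claim that there is a non-empty open set of $p$ for which
\begin{equation}\label{eq:open}
\text{the leading principal minors of $H_K$ are positive, and } \det H_{K\cup\{n\}}<0.
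\end{equation}
By minimality, $M_{T'}$ has no negative principal minor, so those of $H_{T'}$ are positive. Choose the $p_k$ with $k\in T'$ so small that $\det H_T<0$. Give the remaining $p_k$ a common large value. Each of the other minors in \eqref{eq:open} is a polynomial in this value, with leading coefficient $\det H_{T'}$ or $\det H_T$. This proves the claim.

Take $\sigma_k(u)=u/p_k$ for $k\in K$. The fixed point equations indexed by $K$ are then linear and determine $x_K$ from $x_E$. Substituting gives $(Wx)_E=\widetilde Wx_E$, where
\[ \widetilde W=W_{EE}+W_{EK}(\diag p-W_{KK})^{-1}W_{KE}. \]
The matrix $-\widetilde W$ is the Schur complement of $H_K$ in $H$. Consequently
\[ \widetilde W_{nn}=-\det H_{K\cup\{n\}}/\det H_K>0. \]

The two off-diagonal entries of $\widetilde W$ are rational functions of $p$, and neither vanishes identically. To see this, expand the inverse as a geometric series for large $p$. An off-diagonal entry becomes a sum over the walks from one vertex of $E$ to the other through $K$. Each walk contributes the product of its weights, times a factor $1/p_k$ for each visit to $k\in K$. By irreducibility there is such a walk. A shortest one is determined by its set of vertices, since it visits them in order of distance from its start. Its monomial therefore does not cancel. So we may choose $p$ satisfying \eqref{eq:open} with both entries non-zero.

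Apply Lemma \ref{lem:two} to $\widetilde W$, with $n$ as the first neuron and $n-1$ as the second. This gives $N$ fixed points of the full system. At each of them, consider $\diag(1/\sigma_i')+M$. Its first $n-2$ leading minors are those of $H_K$. By the Schur complement formula, its last two are positive multiples of the two quantities in Lemma \ref{lem:two}. Thus all leading principal minors of $I-DF$ are positive.

These fixed points and inequalities persist under $C^1$ small changes of the activations on compact intervals. All the activations lie in $\T$, so they may be replaced by tanh chains.
\end{proof}

The next lemma is due to Fisher and Fuller \cite{FF}.

\begin{lemma}\label{lem:ff}
Suppose the leading principal minors $\Delta_1,\dots,\Delta_n$ of a real matrix $C$ are positive. Then for all small $\eps>0$, the eigenvalues of $\diag(1,\eps,\dots,\eps^{n-1})\,C$ are real and positive.
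\end{lemma}

\begin{proof}
The principal minors of order $k$ of the product add up to $\eps^{k(k-1)/2}(\Delta_k+O(\eps))$. Substitute $\eps^{k-1}\zeta$ for the variable in the characteristic polynomial. The two terms of lowest order in $\eps$ give a simple real root $\zeta$ near $\Delta_k/\Delta_{k-1}$, where $\Delta_0=1$. Letting $k=1,\dots,n$ accounts for all the eigenvalues.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part (3)]
Take the network of Lemma \ref{lem:reduce} and put $\tau_i=\eps^{1-i}$. By Lemma \ref{lem:ff}, all $N$ fixed points are sinks when $\eps$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:powers}]
First let $W$ be irreducible. If it is monostable, all principal minors of $I-DF$ are positive at the fixed point, so $N(W)=A(W)=1$ by Lemma \ref{lem:ff}.

Let $W$ be bistable. Nondegenerate fixed points are isolated, so $N(W)\leq3$. A sink has $\det(I-DF)>0$, and so gives a zero of $h$ with $h'>0$. Between two such zeros lies another zero, whence $A(W)\leq2$. To attain these bounds, take every $\sigma_i(u)=\tanh(\gamma u)$, with $\gamma$ so large that $Q(1/\gamma,\dots,1/\gamma)<0$. Then $h(0)=0$, $h'(0)<0$, and $h(t)\to\pm\infty$ as $t\to\pm1$. So there are two further fixed points. The origin has multiplier greater than one, and by Lemma \ref{lem:multiplier} the other two have multiplier less than one. All principal minors of $I-DF$ are positive at these two points, and Lemma \ref{lem:ff} makes them sinks.

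For general $W$, order the components so that $W$ is block lower triangular. Once the earlier coordinates are given, the equations of a block are those of a network whose weight matrix is that component, with translated activations. The Jacobian matrix is also block triangular. Hence a fixed point is nondegenerate, or is a sink, exactly when it is so in each block. Multiplying the bounds for the blocks gives the upper bounds.

For the lower bounds, choose tanh chains and time constants for each component separately, using Theorem \ref{thm:main}(3) for wild components. If the off-diagonal blocks were zero, the counts would multiply. Let $D_\eps$ be the diagonal matrix equal to $\eps^l$ on the $l$-th block. As $\eps\to0$, the matrix $D_\eps WD_\eps^{-1}$ tends to the block diagonal part of $W$. Nondegenerate fixed points and sinks persist, so the same counts are reached with this weight matrix for small $\eps$. Conjugating by $D_\eps$ gives a network with weight matrix $W$ and activations $\eps^{-l}\sigma_i(\eps^lu)$, which are again tanh chains.
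\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cycles}]
Let $w(C)$ be the product of the weights along a cycle $C$. Then $\det(-W_S)$ is the sum, over all ways to cover $S$ by disjoint cycles within $S$, of $\prod_C(-w(C))$. If every positive cycle visits every vertex, all these terms are positive for $S\neq[n]$, and $W$ is not wild. Otherwise, choose a positive cycle whose vertex set $S$ is not $[n]$. Give its edges weights $\pm1$ and the other edges very small weights, with the prescribed signs. Then $\det(-W_S)<0$, and $W$ is wild.
\end{proof}

\section{A rule of signs}\label{sec:signs}

Lemma \ref{lem:multiplier} compares two solutions. To compare more, we replace the Cauchy--Schwarz inequality by a count of negative eigenvalues. The matrix we use is a form of the Bezoutian, whose signature is a classical tool for polynomial equations \cite{BCRS}.

\begin{proof}[Proof of Theorem \ref{thm:signs}]
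Suppose $x^0,\dots,x^\nu$ are distinct points of one fibre, each with $\det DG<0$. For each $j$, let $D_j$ be the symmetric matrix of order $\nu+1$ with positive entries
\[ (D_j)_{pq}=f_j[\ell_j(x^p),\ell_j(x^q)]. \]
From \eqref{eq:general},
\[ 0=G(x^p)-G(x^q)=\Big(L+\sum_j(D_j)_{pq}\,a_j\ell_j\Big)(x^p-x^q). \]
In the rest of the argument, products and reciprocals of the $D_j$ are taken entry by entry. The last equation shows that $P(D_1,\dots,D_m)$ is a diagonal matrix. Its diagonal entries are the negative numbers $\det DG(x^p)$.

Let $B$ be the set of indices satisfying (b). Dividing by $\prod_{j\in B}D_j$, we find that
\[ \sum_S\alpha_SK_S, \qquad\text{where}\quad K_S=\prod_{j\in S\setminus B}D_j\prod_{j\in B\setminus S}\frac1{D_j}, \]
is diagonal and negative definite.

If $f_j$ is M\"obius, then $f_j[s,t]=\sqrt{f_j'(s)f_j'(t)}$, so $D_j$ is positive semidefinite of rank one. Under (c), $D_j$ is positive semidefinite. Under (b), so is $1/D_j$, since it is a matrix of divided differences of $f_j^{-1}$. By the Schur product theorem, every $K_S$ is positive semidefinite.

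If $\alpha_S<0$, then $B\subset S$ and every index in $S\setminus B$ satisfies (a). So $K_S$ has rank one. There are $\nu$ such sets $S$, and hence some non-zero vector $v\in\R^{\nu+1}$ lies in the kernels of all these matrices. Then $\sum_S\alpha_S\,v^{\top}K_Sv\geq0$, a contradiction. This proves the first assertion.

Under the boundary condition, $G$ has degree one over all values near zero. Choose a regular value so small that any given finite set of nondegenerate zeros continues to its fibre, with the same signs of $\det DG$. This fibre has at most $\nu$ points of negative sign, and so at most $\nu+1$ of positive sign. A linearly stable equilibrium has positive sign, and both bounds follow.

For sharpness, take $\Omega=[0,1]$, distinct numbers $t_0,\dots,t_{2\nu}$ in $(0,1)$, and
\[ G(x)=\frac{\prod_{k=0}^{2\nu}(x-t_k)}{\prod_{j=1}^{2\nu}(x+j)}=b+x-\sum_{j=1}^{2\nu}\frac{a_j}{x+j}. \]
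The $a_j$ alternate in sign. With $f_j(x)=-1/(x+j)$, the polynomial $P=1+\sum_ja_jd_j$ has $\nu$ negative coefficients. The function $G$ has $2\nu+1$ simple zeros, and $G'>0$ at $\nu+1$ of them.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Deep networks]
Consider a composition of $L$ networks on $\R^n$ with weight matrices $W_1,\dots,W_L$. Its fixed points correspond to those of one network with $nL$ neurons and a block cyclic weight matrix $W$. For diagonal $D=\diag(D_1,\dots,D_L)$, the principal minors of $-W$ are the coefficients of the polynomial
\[ \det(I-DW)=\det(I-D_LW_L\cdots D_1W_1). \]
By the Cauchy--Binet formula, each non-zero coefficient is a product of minors of equal order, one from each of $W_1,\dots,W_{L-1},-W_L$.

Suppose that all minors of these $L$ matrices are positive, except that $\det(-W_L)<0$. This is an open condition, and it can be met for every $n$, because strictly sign-regular matrices exist with any prescribed signs \cite[Chapter~V]{GK}. Then $W$ is bistable. So the deep network has at most three isolated fixed points, whatever its width, depth, gains and biases.
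\end{example}

\begin{example}[Excitation with self-inhibition]\label{ex:perron}
Let $n\geq2$, let $B$ be an irreducible matrix with non-negative entries, and put $W=B-sI$. Let $\beta$ be the spectral radius of $B$, and let $\beta'<\beta$ be the largest spectral radius of a proper principal submatrix. Then
\[ N(W)=\begin{cases}1,& s\geq\beta,\\ 3,&\beta'\leq s<\beta,\\ \infty,& s<\beta'.\end{cases} \]
Indeed, the proper principal minors of $sI-B$ are positive for $s>\beta'$. Hence $\det(sI-B)$ is strictly increasing on $[\beta',\infty)$, and it vanishes at $\beta$. If $s<\beta'$, some proper principal submatrix of $W$ has a positive eigenvalue, and \eqref{eq:Q} shows that $W$ is wild.

In particular, take $s=0$. A strongly connected, purely excitatory network has finite $N(W)$ only if its graph is a single cycle.
\end{example}

\begin{example}[A continuum limit]
Let $e$ be continuous and $T$-periodic, let $\gamma>0$, and suppose $0<\lambda\leq\pi^2/T^2$. Then
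\[ -u''+\gamma\artanh u-\lambda u=e(t) \]
has at most three nondegenerate $T$-periodic solutions. To see this, put $\delta=T/n$ and $s=2\cos(\delta\sqrt\lambda)$, and discretise the equation as
\[ u_{k+1}+u_{k-1}-su_k=\delta^2\big(\gamma\artanh u_k-e(k\delta)\big),\qquad k\in\mathbb Z/n\mathbb Z. \]
This is Example \ref{ex:perron} for a ring, where $\beta=2$ and $\beta'=2\cos(\pi/n)\leq s<2$. In the variables $u_k$ and $(u_k-u_{k-1})/\delta$, the period map of the scheme converges locally in $C^1$ to that of the differential equation. Four nondegenerate periodic solutions would thus give four isolated fixed points of a bistable network for large $n$.
\end{example}

\begin{example}[Gene regulation]
On the positive orthant, consider
\[ \dot x_i=b_i-\gamma_ix_i+\sum_{j\to i}r_{ij}(x_j),\qquad b_i,\gamma_i>0. \]
Each $r_{ij}$ is a positive multiple of $t^h/(K+t^h)$ on a positive edge, or of $1/(K+t^h)$ on a negative edge. The constants $K>0$ and $h\geq1$ may depend on the edge. The vector field points into a box containing all the steady states.

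The negative terms of $P$ correspond to the families of disjoint cycles that contain an odd number of positive cycles. Let $\nu$ count these families. If each edge with $h>1$ belongs to all of them, Theorem \ref{thm:signs} allows at most $2\nu+1$ nondegenerate steady states. With Michaelis--Menten kinetics, where $h=1$ throughout, this applies to every graph. If there is just one positive cycle and it meets every other cycle, then $\nu=1$, and the Hill exponents along that cycle may be arbitrary.
\end{example}

\section{Conclusions}

The bound of three fixed points in \cite{CHT} does not depend on the dimension being one. It holds when every negative principal minor involves every neuron. Among strongly connected networks this is the only way for a bound to exist, and restricting the activations to tanh chains does not create any other.

The chains in Theorem \ref{thm:main}(3) become longer as $N$ grows. If each of the $n$ neurons carries a single copy of $\tanh$, Khovanskii's theory \cite{Kh} bounds the number of nondegenerate fixed points in terms of $n$. Our results do not give the exact maximum for a wild matrix in that setting. Nor do they treat periodic orbits or activations with critical points.

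\end{document}
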